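# MINIMAX ESTIMATION OF LOCATION PARAMETERS FOR HEAVY-TAILED SPHERICALLY SYMMETRIC DISTRIBUTIONS WITH ARBITRARY NONDECREASING LOSS

Claude

*Autonomous unpublished manuscript*

Let $X$ have a spherically symmetric density about $\theta$ in $p\ge3$ dimensions. We give a condition on the density under which $(1-ar(\|X\|^2)/\|X\|^2)X$, with $r$ nondecreasing and $0\le r\le1$, is at least as good as $X$ for every nondecreasing function of quadratic loss, concave or not. For unimodal densities these estimators are then minimax, and for the James–Stein estimator and its positive part the condition is necessary up to an absolute factor in $a$. For a class of heavy-tailed densities we find the exact range of $a$. In particular, under the standard multivariate $t$ distribution with $\nu$ degrees of freedom, the James–Stein estimator has this property if and only if $\nu\le p-2$ and $a\le2(p-2)\nu/(\nu+p)$.

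*Key words and phrases.* Minimax estimation, spherical symmetry, universal domination, James–Stein estimator, multivariate $t$ distribution.

## 1. Introduction.

Brandwein and Strawderman [4] showed that the improvement on $X$ found by James and Stein [13] and Baranchik [2] persists, in four or more dimensions, for spherically symmetric distributions and losses $f(\|\delta-\theta\|^2)$ with $f$ nondecreasing and concave. Their estimators are
$$\delta_{a,r}(X)=(1-ar(\|X\|^2)/\|X\|^2)X,$$
where $0\le r\le1$, $r(t)$ is nondecreasing and $r(t)/t$ is nonincreasing. Their bound on $a$ depends on $f$, and its infimum over concave $f$ is zero. Later work has treated more general estimators, other bounds and balanced losses (see [3], [5], [9], [15] and Section 5.5 of [8]). It retains concavity, and the permitted constants still depend on the loss.

The closest results without concavity are those of Hwang [10]. He introduced *universal domination*, that is, domination for all nondecreasing $f$ at once, and identified it with stochastic ordering of the errors. He also obtained a sufficient range of constants for the positive-part James–Stein estimator under multivariate $t$ distributions. Hwang and Casella [11] and Hwang and Chen [12] gave sufficient conditions for the same estimator under a single zero-one loss. Brown and Hwang [7] proved that no estimator universally improves on $X\sim N(\theta,I)$, so some restriction on the distribution is unavoidable. We know of no earlier determination of an exact range of constants for universal domination.

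Here we remove the concavity of $f$, the moment condition involving $f'$ and the monotonicity of $r(t)/t$ from the theorem of [4], and we include $p=3$. In their place we assume one inequality on the density, which does not involve the loss (Theorem 2.1). The estimators need not be of positive-part form. For example, if the density is $g(\|x-\theta\|)$ and $(b+R^2)^{p-1}g(R)$ is nondecreasing, then every $\delta_{a,r}$ with
$$0<a\le\frac{p-2}{p-1}\,b$$
universally dominates $X$. Neither this constant nor the exponent $p-1$ can be increased.

Theorem 2.2 is a converse. For every unimodal spherically symmetric distribution, our inequality determines how much the James–Stein estimator or its positive part may shrink, up to a factor depending on neither the distribution nor $p$. Theorem 2.3 gives sharp bounds on $a$ for two classes of densities. Theorem 2.4 returns to arbitrary spherically symmetric distributions with $p\ge4$. It combines our method with the theorem of [4], which it contains as a special case. Section 3 has examples, and Section 4 treats several observations.

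## 2. Minimax estimators with respect to nondecreasing functions of quadratic loss.

Let $X$ be spherically symmetric about $\theta\in\mathbb R^p$, $p\ge3$, and put $R=\|X-\theta\|$ and $m=p-2$. The loss is
$$L(\delta,\theta)=f(\|\delta-\theta\|^2),\tag{2.1}$$
with $f$ nonnegative and nondecreasing. We consider
$$\delta_{a,r}(X)=\Big(1-\frac{a\,r(\|X\|^2)}{\|X\|^2}\Big)X,\qquad \delta_{a,r}(0)=0,\tag{2.2}$$
*always assuming that $a>0$, $0\le r\le1$ and $r$ is nondecreasing.* The choices $r\equiv1$ and $r(t)=\min(1,t/a)$ give the James–Stein estimator $\delta_a$ and its positive part $\delta_a^+$.

An estimator is *at least as good as* $X$ if its risk is no larger at every $\theta$. It *universally dominates* $X$ if this is so for every loss (2.1). Strict improvement will be stated separately. The distribution is *unimodal* if it has a density $g(\|x-\theta\|)$ with $g$ nonincreasing. In that case $X$ is best invariant, by Anderson's inequality [1], and minimax [14]. Any estimator at least as good as $X$ is then minimax too.

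Our starting point is Theorem 2.1 of [4]. Derivatives of concave functions are taken from the right.

**THEOREM A.** *Suppose that $p\ge4$, that $r(t)/t$ is nonincreasing, and that $f$ is nondecreasing and concave with $0<Ef'(R^2)<\infty$. Then $\delta_{a,r}$ is at least as good as $X$ whenever*
$$a\le\frac{2(p-2)}p\,\frac{Ef'(R^2)}{E[R^{-2}f'(R^2)]}.$$

Let
$$\ell=\sup_x\|\delta_{a,r}(x)-x\|$$
be the largest shift made by the estimator. Thus $\ell=\infty$ for $\delta_a$ and $\ell=\sqrt a$ for $\delta_a^+$. For $0<R_1<R_2$ define
$$z=\frac{R_2^2-R_1^2}{a},\qquad w=\frac{(R_2-R_1)^2}{a},\qquad K_a(R_1,R_2)=(1+z)^{p-2}\Big(1+\frac{zw}{1+z+w}\Big).\tag{2.3}$$
Note that $w\le z$ and that $K_a$ decreases as $a$ increases. Our condition on the density is
$$g(R_1)\le K_a(R_1,R_2)\,g(R_2).\tag{2.4}$$

We first treat a single radius. As in [11] and [12], we use polar coordinates about the origin. The new step is an explicit map, on each ray, from the observations that shrinkage moves out of a ball about $\theta$ to observations that it moves in.

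**LEMMA 2.1.** *Let $g(\|x-\theta\|)$ be the density of the absolutely continuous part of the distribution of $X$, and let $c>0$. Suppose that the singular part gives no mass to $\{R\le c\}$, and that (2.4) holds whenever*
$$0<R_1<c<R_2\le\min(R_1+\ell,\ c+\sqrt a).$$
*Then for every $\theta$,*
$$P_\theta(\|\delta_{a,r}(X)-\theta\|\le c)\ge P_\theta(\|X-\theta\|\le c).\tag{2.5}$$
*The inequality is strict if $r$ and $g$ are positive on $(0,\infty)$.*

**PROOF.** Let $\mathcal B$ be the closed ball of radius $c$ about $\theta$. Call $x$ *lost* if $x\in\mathcal B$ and $\delta_{a,r}(x)\notin\mathcal B$. Call it *gained* if $x\notin\mathcal B$ and $\delta_{a,r}(x)\in\mathcal B$. We must show that the gained set is at least as probable as the lost set. The singular part can contribute only to the former.

Fix a unit vector $\omega$ and put $R(t)=\|t\omega-\theta\|$. It suffices to compare the integrals of $t^{p-1}g(R(t))$ over the gained and the lost values of $t>0$. Only rays meeting the interior of $\mathcal B$ need be considered. For such a ray,
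$$R(t)^2=c^2+(t-s)(t-S),\qquad S>s^+=\max(s,0).$$
Write $\rho(t)=ar(t^2)$ and $\sigma(t)=t-\rho(t)/t$. Then $\delta_{a,r}(t\omega)=\sigma(t)\omega$, which lies in $\mathcal B$ exactly when $s\le\sigma(t)\le S$. Since $\sigma(t)\le t$, every lost $t>s^+$ belongs to the bounded set
$$\mathcal N=\{t>s^+:\ t(t-s)<\rho(t)\}.$$
If $\mathcal N$ is empty, no mass is lost, and every $t>S$ with $t(t-S)\le\rho(S)$ is gained.

Otherwise let $A=\sup\mathcal N$. We have $t(t-s)<\rho(A)$ for $t\in\mathcal N$, and $t(t-s)\ge\rho(t)\ge\rho(A)$ for $t>A$. Therefore
$$\alpha:=A(A-s)=\rho(A)\le a,\qquad A-s=\rho(A)/A\le\ell.$$
Apart from endpoints, the lost values lie in $I=(s^+,\min(A,S))$.

Consider the polynomial
$$Q(t,\tau)=t(t-s)+\tau(\tau-S)+(t-s)(\tau-S),$$
which is symmetric in $t$ and $\tau$, and put $h=(t-s)+(\tau-S)$. For $t>s^+$ and $\tau\ge S$, its partial derivatives $t+h$ and $\tau+h$ are positive. If $t\in I$, then $Q(t,S)=t(t-s)<\alpha$. Hence there is a unique $\tau=\tau(t)>S$ with
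$$Q(t,\tau)=\alpha.\tag{2.6}$$
The function $\tau(t)$ is smooth, and $\tau'(t)=-(t+h)/(\tau+h)\in(-1,0)$.

Each $\tau(t)$ is gained. To see this, we first check that $\tau>A$. This is clear if $A\le S$. If $A>S$, it follows from
$$Q(t,A)=Q(A,t)=\alpha+(t+A-s)(t-S)<\alpha.$$
Thus $\tau\notin\mathcal N$, so $\sigma(\tau)\ge s$. Moreover, all three terms of $Q(t,\tau)$ are positive, so $\tau(\tau-S)<\alpha\le\rho(\tau)$. This gives $\sigma(\tau)<S$.

Next we show that
$$th<a\qquad\text{and}\qquad h\le\ell.\tag{2.7}$$
The first inequality holds because $th=t(t-s)+t(\tau-S)<Q(t,\tau)$. For the second, $h$ increases with $t$, since $\tau'>-1$. As $t\uparrow\min(A,S)$ we have $\tau\to\max(A,S)$, because $Q(A,S)=Q(S,A)=\alpha$. So $h$ increases to $A-s\le\ell$.

Put $R_1=R(t)$ and $R_2=R(\tau)$, ignoring the one possible $t$ with $R_1=0$. Then
$$R_1<c<R_2\le c+(\tau-S)\le c+\sqrt a,\qquad R_2^2-R_1^2=(\tau-t)h.$$
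The triangle inequality gives $\tau-t\le R_1+R_2$, and so $R_2-R_1\le h\le\ell$. Thus (2.4) applies to this pair, with $z=(\tau-t)h/a$ and $w\le h^2/a$. By (2.7), $\tau/t>1+z$ and
$$t(\tau+h)=t^2+t(\tau-t)+th\le\frac{a^2}{h^2}(1+z)+a\le\frac{a(1+z+w)}{w}.$$
Consequently
$$\Big(\frac\tau t\Big)^{p-1}|\tau'(t)|=\Big(\frac\tau t\Big)^{p-2}\Big(1+\frac{az}{t(\tau+h)}\Big)>K_a(R_1,R_2).\tag{2.8}$$
A change of variables and (2.4) now yield
$$\int_{\tau(I)}\tau^{p-1}g(R(\tau))\,d\tau\ \ge\ \int_It^{p-1}g(R(t))\,dt,$$
which proves (2.5).

If $r$ and $g$ are positive, the comparison is strict on almost every ray meeting the interior of $\mathcal B$. This follows from $\rho(S)>0$ when $\mathcal N$ is empty, and from (2.8) otherwise. ∎

**THEOREM 2.1.** *Let $X$ have density $g(\|x-\theta\|)$ on $\mathbb R^p$, $p\ge3$. The estimator (2.2) universally dominates $X$ under either of the following conditions:*

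(i) *inequality (2.4) holds whenever $0<R_1<R_2\le R_1+\ell$;*

(ii) *for some $b>0$, $(b+R^2)^{p-1}g(R)$ is nondecreasing and $a\le(p-2)b/(p-1)$.*

*The improvement is strict at every $\theta$ if, in addition, $r$ and $g$ are positive on $(0,\infty)$, $f$ is left continuous and nonconstant on $(0,\infty)$, and $Ef(R^2)<\infty$.*

**PROOF.** Under (i), Lemma 2.1 applies to every $c>0$. Hence $\|\delta_{a,r}(X)-\theta\|$ is stochastically no larger than $R$, which gives universal domination. Strictness follows from the strict form of (2.5) and the formula
$$Ef(Y)=f(0)+\int_{[0,\infty)}P(Y>u)\,df(u),$$
valid for $Y\ge0$ and left continuous $f$.

It remains to show that (ii) implies (2.4) for all $R_1<R_2$. Since $K_a$ is monotone in $a$, we may take $a=mb/(m+1)$. After rescaling, $a=1$ and $b=1+1/m$. With $u=R_1^2$, condition (ii) gives
$$g(R_1)\le\Big(1+\frac z{b+u}\Big)^{m+1}g(R_2).$$
Also,
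$$(m+1)\log\Big(1+\frac z{b+u}\Big)-m\log(1+z)=\int_0^z\frac{y-mu}{(1+y)(b+u+y)}\,dy.\tag{2.9}$$

Let $\mu=w/z$, and for $0<y\le z$ let $q=\sqrt{u+y}-\sqrt u$. Then $y=q^2+2q\sqrt u\le bq^2+mu$. The ratio $q^2/y=q/(q+2\sqrt u)$ increases with $y$, so $q^2\le\mu y$. Hence $y-mu\le b\mu y$, and
$$\frac{y-mu}{b+u+y}\le\frac{(y-mu)^+}{b+(y-mu)^+}\le\frac{\mu y}{1+\mu y}.$$
On the other hand,
$$\frac d{dy}\log\Big(1+\frac{\mu y^2}{1+y+\mu y}\Big)=\frac{\mu y}{(1+y)(1+\mu y)}\cdot\frac{2+y+\mu y}{1+y+\mu y}.$$
The last factor exceeds 1. So (2.9) is at most $\log\big(1+zw/(1+z+w)\big)$, and (2.4) follows. ∎

We turn to necessity. Part (a) below uses an expansion for large $\|\theta\|$, a device familiar from Brown [6]. No density is assumed there in advance.

**THEOREM 2.2.** *Let $X$ have any spherically symmetric distribution about $\theta$, $p\ge3$.*

(a) *If $\sup r=1$ and $\delta_{a,r}$ universally dominates $X$, then $X$ has a density $g(\|x-\theta\|)$ such that $e^{(p-2)R^2/a}g(R)$ is nondecreasing on $(0,\infty)$.*

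(b) *If the distribution is unimodal and $\delta_a^+$ universally dominates $X$, then $g(R_1)\le K_{a/200}(R_1,R_2)\,g(R_2)$ whenever $0<R_1<R_2\le R_1+\sqrt{a/200}$.*

(c) *If the distribution is unimodal and $\delta_a$ universally dominates $X$, then $g(R_1)\le K_{a/1200}(R_1,R_2)\,g(R_2)$ whenever $0<R_1<R_2$.*

Thus condition (i) of Theorem 2.1 holds for $\delta^+_{a/200}$ in case (b), and for every $\delta_{a/1200,\,r}$ in case (c). We have not tried to optimize these two factors.

**PROOF.** (a) Write $Z=X-\theta$, $U=\|Z\|^2$, $D=\|\theta\|$ and $\rho(t)=ar(t^2)$. If $D>0$ and $\rho(D)>0$, then $\delta_{a,r}(X)=\theta$ forces $Z$ to be a nonzero multiple of $\theta$, an event of probability zero. The loss $f(u)=1_{\{u>0\}}$ therefore shows that $P(U=0)=0$.

Let $f$ be smooth, with $f'\ge0$ compactly supported in $(0,N_0^2)$, and put $N=N_0+a$. If $\|Z\|>N$ and $\|X\|\ge1$, the two estimators incur the same loss. The event $\|X\|<1$ requires both that $\|Z\|>D-1$ and that the direction of $Z$ lie in a cap of measure $O(D^{1-p})$. Length and direction are independent, so this event has probability $o(D^{-2})$.

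The increments $\rho(D+N)-\rho(D-N)$, for $D=3N,5N,\dots$, have a finite sum. They are therefore $o(1/D)$ along a subsequence, to which we restrict $D$. Take $\theta$ on the positive first axis. Uniformly for $\|Z\|\le N$,
$$\rho(\|X\|)=\rho(D)+o(D^{-1}),\qquad \frac{Z'X}{\|X\|^2}=\frac{Z_1}D+\frac{U-2Z_1^2}{D^2}+O(D^{-3}).$$
Since $\rho(D)\to a$,
$$\Delta:=U-\|\delta_{a,r}(X)-\theta\|^2=\frac{2\rho(D)Z_1}D+\frac{2a(U-2Z_1^2)-a^2}{D^2}+o(D^{-2}).$$
Now $f(U)-f(U-\Delta)=f'(U)\Delta-\tfrac12f''(U)\Delta^2+O(D^{-3})$, while $E(Z_1\mid U)=0$ and $E(Z_1^2\mid U)=U/p$. Hence $D^2$ times the reduction in risk converges to
$$\frac{2a^2}p\,E\Big[\Big(\frac{mU}a-\frac p2\Big)f'(U)-Uf''(U)\Big].\tag{2.10}$$
This limit must be nonnegative.

Choose $f'(u)=u^{-p/2}e^{mu/a}\varphi(u)$, where $\varphi\ge0$ is any smooth function with compact support in $(0,\infty)$. We obtain
$$E\big[U^{1-p/2}e^{mU/a}\varphi'(U)\big]\le0.$$
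The measure $u^{1-p/2}e^{mu/a}P(U\in du)$ thus has a nonnegative distributional derivative on $(0,\infty)$. It therefore has a nondecreasing density, which proves (a).

(b) and (c). Rescale so that $a=1$. By (a), the nonincreasing version of $g$ is positive and continuous on $(0,\infty)$, and
$$g(R_1)\le e^{mz}g(R_2).\tag{2.11}$$
This suffices when $z\le1$, since then $e^z\le1+2z$. Assume $z>1$, and put $c=R_2$ and $d=R_2-R_1$. We shall choose $\theta$ and compare the lost and gained sets for the ball of radius $c$. Universal domination requires the gained set to be at least as probable as the lost set, and the density is at most $g(c)$ on the gained set.

Let $\Omega$ be the area of the unit sphere, and fix a unit vector $\xi$. For $\omega$ uniform on the sphere,
$$P(\|\omega-\xi\|\le\eta)\ge(\eta/2)^{m+1},\qquad0\le\eta\le2.\tag{2.12}$$
Indeed, $\|\omega-\xi\|^2/4$ has the beta distribution with both parameters $(p-1)/2$. For $p\ge3$ this is stochastically no larger than the beta distribution with parameters $(p-1)/2$ and 1.

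*Case 1: $d\le1/10$, and the estimator $\delta$ is $\delta_1$ or $\delta_1^+$.* Here $c\ge5z$. Let $\varepsilon=1/(3z)$, $D=(1+\varepsilon)c$ and $\theta=D\xi$. For $\|x\|\ge1$ and $U=\|x-\theta\|^2$,
$$\|\delta(x)-\theta\|^2=(1-\|x\|^{-2})(U-1)+\|x\|^{-2}D^2.\tag{2.13}$$
Since $D>c$, a gained point satisfies $c^2<U\le c^2+1$ or $\|x\|<1$. The gained set therefore has probability at most
$$\tfrac12\Omega\,[(c^2+1)^{m/2}+1]\,g(c)\le\tfrac12\Omega\,(1.22c)^mg(c).$$

Consider the points $x=\theta-\sqrt U\omega$ with $c^2-2z\le U\le c^2-z=R_1^2$ and $\|\omega-\xi\|\le\varepsilon/2$. For these, $0\le c-\sqrt U\le2z/c\le0.24\,\varepsilon c$, so
$$1<\varepsilon^2c^2\le\|x\|^2=(D-\sqrt U)^2+D\sqrt U\,\|\omega-\xi\|^2\le(1.24^2+\tfrac13)\varepsilon^2c^2<2\varepsilon^2c^2.$$
Since $D^2-U>2\varepsilon c^2$, (2.13) gives $\|\delta(x)-\theta\|^2>U-1+3z>c^2$. All these points are lost. By (2.12) and $\sqrt U\ge0.95c$, their probability is at least
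$$\tfrac12\Omega\,z\,(0.95c)^m(12z)^{-m-1}g(R_1).$$
Comparing the two bounds,
$$g(R_1)/g(R_2)\le12(16z)^m\le(200z)^m.$$
This proves (b), and also (c) for $d\le1/10$.

*Case 2: $d>1/10$, and the estimator is $\delta_1$.* Take $\theta=R_1\xi$. Each ray from the origin leaves the ball at some $S\le2c$. Its gained points satisfy $t>S$ and $t(t-S)\le1$. On this interval $t\le2c+1\le3c$ and $\int t\,dt\le1$. The gained set therefore has probability at most $\Omega(3c)^mg(c)$.

Now let $x=t\omega$, with $0<t<1/(2d+1)$ and $\|\omega-\xi\|\le1$, so that $\omega'\xi\ge\frac12$. Then $\|x-\theta\|^2<R_1^2+1<c^2$, whereas
$$\xi'(\theta-\delta_1(x))=R_1+(t^{-1}-t)\,\omega'\xi>R_1+d=c.$$
These points are lost. By (2.11) and (2.12), their probability is at least
$$\Omega\,p^{-1}2^{-m-1}(2d+1)^{-m-2}e^{-m}g(R_1).$$
Using $2d+1<12d$, $cd\le z$, $d^2=w$ and $2p\le6^m$, we obtain
$$g(R_1)/g(R_2)\le2p\,(72ez)^m\,144w\le(1200z)^m\,144w.$$
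Finally, $w\le z$ implies that
$$K_{1/1200}(R_1,R_2)\ge(1+1200z)^m(1+1200w)/2,$$
where $z$ and $w$ still refer to $a=1$. This proves (c). ∎

Theorem 2.2(a) says that $g(R_1)\le e^{mz}g(R_2)$ is necessary. This agrees with (2.4) to first order in $z$, and the agreement gives sharp constants.

**THEOREM 2.3.** *Let $X$ have density $g(\|x-\theta\|)$, $p\ge3$, and consider estimators (2.2) with $\sup r=1$.*

(a) *Suppose $g(R)=\chi(R^2)^{-(p-1)}$, where $\chi$ is positive and concave on $[0,\infty)$ and $\chi'(0)<\infty$. Then $\delta_{a,r}$ universally dominates $X$ if and only if*
$$a\le\frac{p-2}{p-1}\,\frac{\chi(0)}{\chi'(0)}.$$

(b) *Suppose $g$ is positive and continuously differentiable, $-g'(R)/g(R)\le C\log(2+R)$ for some $C>0$, and*
$$\lambda:=\sup_{R>0}\frac{-g'(R)}{2Rg(R)}<\infty.$$
*For each $a<(p-2)/\lambda$ there is an $\ell_0>0$ such that every $\delta_{a,r}$ with $\ell\le\ell_0$ universally dominates $X$. For $a>(p-2)/\lambda$, no $\delta_{a,r}$ does.*

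**PROOF.** (a) A positive concave function on $[0,\infty)$ is nondecreasing, and $\chi$ is not constant, so $\chi'(0)>0$. Put $b=\chi(0)/\chi'(0)$. Extended to $[-b,0]$ by its tangent at 0, $\chi$ is concave and vanishes at $-b$. Thus $\chi(u)/(b+u)$ is nonincreasing, and Theorem 2.1(ii) gives sufficiency. Conversely, Theorem 2.2(a) requires $e^{mu/a}\chi(u)^{-(p-1)}$ to be nondecreasing. Differentiating at 0 gives $m/a\ge(p-1)/b$.

(b) The negative assertion follows from Theorem 2.2(a). Let $a<m/\lambda$, and write $\Lambda=\log[g(R_1)/g(R_2)]$ and $d=R_2-R_1$. Since $\Lambda\le\lambda az$, there is a $z_0>0$ such that $\Lambda\le m\log(1+z)$ whenever $z\le z_0$. Since $R_2\le az/d$, we also have
$$\Lambda\le Cd\log(2+az/d)\le Cd\log(2+a/d)+Cd\log(1+z).$$
For all sufficiently small $d$, this is at most $m\log(1+z)$ for every $z>z_0$. Theorem 2.1(i) now applies. ∎

The requirement $\ell\le\ell_0$ in (b) is met by $r(t)=t/(t+\gamma)$ for large $\gamma$, since then $\ell=a/(2\sqrt\gamma)$.

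Note that (2.10) is a quadratic in $a$ vanishing at $a=0$. If it is nondecreasing on $[0,a_0]$, it is nonnegative at $2a_0$. An argument showing that coverage increases with $a$, as in [11], can therefore reach at most half of the bounds in Theorem 2.3.

When (2.4) is available only near the center of the distribution, concavity can still be dropped there.

**THEOREM 2.4.** *Let $X$ have any spherically symmetric distribution about $\theta$, $p\ge4$, and let $r(t)/t$ be nonincreasing. Let $c_0\ge0$ be such that the hypotheses of Lemma 2.1 hold for all $c\in(0,c_0]$. Let $f=f_1+f_2$, where both terms are nonnegative and nondecreasing, $f_1$ is constant on $[c_0^2,\infty)$, and $f_2$ is concave. Put $W=f_2'(\max(R^2,c_0^2))$. Then $\delta_{a,r}$ is at least as good as $X$, provided $0<EW<\infty$ and*
$$a\le\frac{2(p-2)}p\,\frac{EW}{E[R^{-2}W]}.\tag{2.14}$$

**PROOF.** For $c_0=0$ this is Theorem A. For $c_0>0$, obtain $f_3$ from $f_2$ by replacing it on $[0,c_0^2]$ with its right tangent at $c_0^2$. Then $f_3$ is nondecreasing and concave, and $f_3'(R^2)=W$, so Theorem A applies to $f_3$.

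The remainder $f-f_3$ is bounded, nondecreasing and constant on $[c_0^2,\infty)$. By Lemma 2.1, $\min(\|\delta_{a,r}(X)-\theta\|,c_0)$ is stochastically no larger than $\min(R,c_0)$. So the risk inequality holds for $f-f_3$ as well, and we add the two inequalities. ∎

For a concave loss $f=f_2$, the bound (2.14) is never smaller than that of Theorem A. Indeed, $f_2'(R^2)$ is $W$ times a nonincreasing function of $R$, and reweighting by such a function cannot decrease the mean of $R^{-2}$.

If $c_0>0$ and $P(R\le c_0)>0$, then the condition
$$a\le\frac{2(p-2)}{p\,E(R^{-2}\mid R\le c_0)}\tag{2.15}$$
suffices for all the losses of Theorem 2.4 at once. It implies (2.14), because $W$ is constant on $\{R\le c_0\}$ and $R^{-2}$ is smaller off that event than on it. Here $W$ is bounded. If $EW=0$, then $f$ is constant on $[c_0^2,\infty)$ and Lemma 2.1 alone applies.

## 3. Examples.

3.1. *Multivariate $t$ distribution.* Let $g(R)\propto(\nu+R^2)^{-(\nu+p)/2}$, with $\nu>0$ and $p\ge3$, and put
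$$a^*=\frac{2(p-2)\nu}{\nu+p}.$$

**COROLLARY 3.1.** (a) *The James–Stein estimator $\delta_a$ universally dominates $X$ if and only if $\nu\le p-2$ and $a\le a^*$.*

(b) *If $\nu\le p-2$ and $\sup r=1$, then $\delta_{a,r}$ universally dominates $X$ if and only if $a\le a^*$.*

(c) *For every $\nu>0$, the condition $a\le a^*$ is necessary when $\sup r=1$, and the following condition is sufficient:*
$$a+\Big(\frac12+\frac{\nu+p}{8(p-2)}\Big)\ell^2\le a^*.\tag{3.1}$$

**PROOF.** For $\nu\le p-2$, the function $\chi(u)\propto(\nu+u)^{(\nu+p)/(2p-2)}$ is concave, and Theorem 2.3(a) gives (b).

If $\delta_a$ universally dominates $X$, then Theorem 2.2(c) with $R_1=1$ gives $1/g(R)=O(R^{2p-2})$ as $R\to\infty$. This forces $\nu\le p-2$. Together with (b), it proves (a).

Necessity in (c) follows from Theorem 2.2(a). For sufficiency, the inequality $\log(1+z)\ge z/(1+z/2)$ shows that, when $R_2\le R_1+\ell$,
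$$\log K_a(R_1,R_2)\ge\frac{m(R_2^2-R_1^2)}{a+\ell R_1+\ell^2/2}.\tag{3.2}$$
With $k=(\nu+p)/2$ we have $\log[g(R_1)/g(R_2)]\le k(R_2^2-R_1^2)/(\nu+R_1^2)$. So (2.4) holds if
$$a+\ell R_1+\ell^2/2\le a^*+mR_1^2/k.$$
This follows from (3.1), since $\ell R_1\le mR_1^2/k+k\ell^2/(4m)$. ∎

The case $\nu=p-2$ shows that the constant in Theorem 2.1(ii) is best possible. The cases $\nu>p-2$ show that its exponent cannot be raised, however small $a$ is taken. For the Cauchy distribution, $\nu=1$, the exact range is $0<a\le2(p-2)/(p+1)$ in every dimension $p\ge3$.

For a particular concave loss Theorem A may allow a larger constant. However, for $f(u)=\min(u,c^2)$ its bound is less than $2c^2$, so it supplies no constant valid for all concave losses.

3.2. *Normal and uniform distributions.* Theorem 2.2 rules out universal domination by $\delta_a$ and $\delta_a^+$ for these distributions, but the local results apply.

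If $X\sim N(\theta,I)$, then $\log[g(R_1)/g(R_2)]=(R_2^2-R_1^2)/2$. By (3.2), the hypotheses of Lemma 2.1 hold for all $c\le c_0$ when
$$a+c_0\ell+\ell^2/2\le2(p-2).$$
Under this condition, for $p\ge3$, $\delta_{a,r}$ is minimax for every nondecreasing $f$ that is constant on $[c_0^2,\infty)$.

If $X$ is uniform on the ball of radius $B$ about $\theta$, with $a<B^2$, the hypotheses hold up to $c_0=B-\sqrt a$, whatever the value of $\ell$. Condition (2.15) becomes
$$a\le2\Big(\frac{p-2}p\Big)^2(B-\sqrt a)^2.$$
For every $p\ge4$ this is satisfied when $a\le B^2/6$. For such $a$, all the estimators of Theorem A are minimax for all nondecreasing concave losses simultaneously, and for the nonconcave losses of Theorem 2.4.

## 4. Multiple observations.

The reduction to one observation used in [4] does not involve the loss. Suppose the joint distribution of the errors $X_1-\theta,\dots,X_n-\theta$ is free of $\theta$ and is unchanged when the same orthogonal transformation is applied to each of them. Any estimator $T$ that is equivariant under translations and orthogonal transformations is then spherically symmetric about $\theta$. The results of Section 2 apply to $\delta_{a,r}(T)$ whenever the distribution of $T$ satisfies their hypotheses.

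Two cases are explicit. If the errors are independent standard $p$-variate Cauchy vectors, then $\bar X-\theta$ is again standard Cauchy. Hence $\delta_a(\bar X)$ universally dominates $\bar X$ exactly when $a\le2(p-2)/(p+1)$.

If instead the errors jointly have the standard $np$-variate $t$ distribution with $\nu$ degrees of freedom, then $\sqrt n(\bar X-\theta)$ has the distribution of Section 3.1. In that case $\delta_a(\bar X)$ universally dominates $\bar X$ exactly when $\nu\le p-2$ and $a\le a^*/n$.

## REFERENCES

[1] ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

[2] BARANCHIK, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* **41** 642–645.

[3] BRANDWEIN, A. C., RALESCU, S. and STRAWDERMAN, W. E. (1993). Shrinkage estimators of the location parameter for certain spherically symmetric distributions. *Ann. Inst. Statist. Math.* **45** 551–565.

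[4] BRANDWEIN, A. C. and STRAWDERMAN, W. E. (1980). Minimax estimation of location parameters for spherically symmetric distributions with concave loss. *Ann. Statist.* **8** 279–284.

[5] BRANDWEIN, A. C. and STRAWDERMAN, W. E. (1991). Generalizations of James–Stein estimators under spherical symmetry. *Ann. Statist.* **19** 1639–1650.

[6] BROWN, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* **37** 1087–1136.

[7] BROWN, L. D. and HWANG, J. T. (1989). Universal domination and stochastic domination: U-admissibility and U-inadmissibility of the least squares estimator. *Ann. Statist.* **17** 252–267.

[8] FOURDRINIER, D., STRAWDERMAN, W. E. and WELLS, M. T. (2018). *Shrinkage Estimation.* Springer, Cham.

[9] HOBBAD, L., MARCHAND, É. and OUASSOU, I. (2021). On shrinkage estimation of a spherically symmetric distribution for balanced loss functions. arXiv:2102.13083.

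[10] HWANG, J. T. (1985). Universal domination and stochastic domination: Estimation simultaneously under a broad class of loss functions. *Ann. Statist.* **13** 295–314.

[11] HWANG, J. T. and CASELLA, G. (1984). Improved set estimators for a multivariate normal mean. *Statist. Decisions*, Suppl. **1** 3–16.

[12] HWANG, J. T. and CHEN, J. (1986). Improved confidence sets for the coefficients of a linear model with spherically symmetric errors. *Ann. Statist.* **14** 444–460.

[13] JAMES, W. and STEIN, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 361–379.

[14] KIEFER, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* **28** 573–601.

[15] KUBOKAWA, T., MARCHAND, É. and STRAWDERMAN, W. E. (2015). On improved shrinkage estimators for concave loss. *Statist. Probab. Lett.* **96** 241–246.
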